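# The Linear Component of a Multiple-Index Model Under Log-Concave Designs

Claude

*Autonomous unpublished manuscript*

A multiple-index model with one linear component and $d$ nonlinear indices can be approached by two shortcuts. One removes the linear part by least squares, and the other treats it as one more nonlinear index. In this article we ask how much each shortcut can lose at the population level. For a log-concave design, least squares leaves at least a fraction $1/(22d+1)$ of the nonlinear variance in the residuals, and it can leave as little as $1/(d+1)$. The reason is an inequality of sharp order: for log-concave vectors, the best linear prediction from $d$ variables has at most $22d+1$ times the mean squared error of the best prediction. The second shortcut behaves differently. With normal errors and under mild regularity conditions, it loses no information about the index space, for all choices of the indices, exactly when the design is elliptical. For log-concave designs, the information about the loadings of any one covariate direction falls by a factor that is bounded in terms of a fourth-moment ratio of the gradient of the link, whatever the dimensions.

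KEY WORDS: Backfitting; Dimension reduction; Information bound; Log-concave density; Moment measure; Nonlinear confounding.

## 1. INTRODUCTION

Consider the regression of a response $Y$ on a covariate vector $X\in\mathbb R^p$, with mean function $M(X)=E(Y|X)$. Dimension reduction to $d+1$ indices leads to

$$\text{Model (A):}\quad Y=m(B_0^\top X,\gamma_0^\top X)+\varepsilon,$$

where $B_0$ is $p\times d$ and $m$ is unknown. Xia (2008) proposed to let one of the indices act linearly:

$$\text{Model (B):}\quad Y=G(B_0^\top X)+\gamma_0^\top X+\varepsilon .$$

All our statements are affine invariant, so we take $EX=0$ and $\operatorname{Cov}(X)=I_p$. Xia's normalization then reads $B_0^\top B_0=I_d$ and $B_0^\top\gamma_0=0$. Write $Z=B_0^\top X$.

Xia argued for fitting model (B) directly, against two alternatives. The first is to run a linear regression and reduce the dimension of its residuals. He showed that this can fail, using the covariates $X_k=\eta_k+\eta_0$ with independent uniform $\eta$'s. The second is to fit model (A), which he found less accurate by comparing upper bounds and by simulation.

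Neither comparison says how large the loss can be. For arbitrary designs there is no limit, because one covariate can be almost a nonlinear function of the others. Xia's counterexample, however, has a log-concave density, as do normal designs, uniform designs on convex regions, and linear combinations of independent exponential variables. We therefore ask: *how much can the two alternatives lose when the design is log-concave?*

The two answers differ. The first alternative replaces nonparametric adjustment by linear adjustment in $d$ variables, and its worst-case loss has exact order $d$ (Theorem 2.1 and Corollary 3.1). The second concerns linearity in one variable, with $d$ others adjusted for nonparametrically. The corresponding prediction loss is bounded by a universal constant (Theorem 2.2), and this limits what model (B) can gain over model (A) (Theorem 4.2).

Nonlinear dependence among covariates is a familiar difficulty in dimension reduction; see Li (1997), who called its effect nonlinear confounding. It is absent in all directions exactly for elliptical designs (Eaton 1986), and it is small for most directions when $p$ is large (Hall and Li 1993). A recent preprint (arXiv:2612.20676) bounds the advantage of optimal over linear prediction by an index computed from the design. On efficiency, Shao, Cook, and Weisberg (2010) studied single-index regression under the linearity condition. Yu, Mammen, and Park (2011) studied the gain from modeling the nonparametric part of a partially linear model additively. Our bounds hold for every direction and every log-concave design. The only general bound that we know in place of Theorem 2.1 has order $d^2$ and comes from volume estimates like those of Lovász and Vempala (2007). The factor $d+1$ appears in the spectral gap of the slice sampler for rotationally invariant targets (Natarovskii, Rudolf, and Sprungk 2021).

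The proof of Theorem 2.1 uses moment measures (Klartag 2014; Cordero-Erausquin and Klartag 2015; Fathi 2019). One step, Lemma A.2, is not our idea. We recall the use of the operator $\mathcal L(\mathcal L-1)$ with a sum-of-squares estimate from a 2026 OpenAI manuscript on the logarithmic Brunn–Minkowski conjecture for symmetric bodies. We could not consult that manuscript, so the lemma is derived here in full. No symmetry is assumed in this article.

## 2. LINEAR AND NONLINEAR PREDICTION

Let $(T,Z)$ have a log-concave density on $\mathbb R^{1+d}$, $d\ge1$, and let $f(t|z)$ be the conditional density of $T$. Throughout, $\ell$ ranges over affine functions. Define

$$\sigma_L^2=\min_\ell E\{T-\ell(Z)\}^2,\qquad \sigma_N^2=E\operatorname{Var}(T|Z).$$

**Theorem 2.1 (Linear prediction).** For every log-concave $(T,Z)$:

(I) $\sigma_L^2\le(22d+1)\,\sigma_N^2$.

(II) If $T-E(T|Z)$ is independent of $Z$, then $\sigma_L^2\le(d+1)\,\sigma_N^2$. Equality is attained for every $d$.

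(III) $\sigma_L\,E\sup_tf(t|Z)\le\{11(d+1)\}^{1/2}$.

Thus the largest possible value of $\sigma_L^2/\sigma_N^2$ lies between $d+1$ and $22d+1$. The theorem is deduced from the following inequality.

**Proposition 2.1 (Dominated curvature).** Let $Z$ have density $e^{-V}$ on an open convex set $D\subset\mathbb R^d$. If $V+F$ and $V-F$ are both finite and convex on $D$, then

$$\min_\ell E\{F(Z)-\ell(Z)\}^2\le d .$$

*Remark 2.1.* For $F=V$, Proposition 2.1 follows from the known bound $\operatorname{Var}V(Z)\le d$ (Nguyen 2014; Fradelizi, Madiman, and Wang 2016). In general the affine term is needed, because any linear function can be added to $F$. The constant is attained when $Z$ has independent Laplace coordinates and $F=V$.

*Remark 2.2.* Let the uniform distribution on a convex body $K\subset\mathbb R^p$ have covariance $I_p$. Part (III) says that every hyperplane projection of $K$ has $(p-1)$-dimensional volume at most $(11p)^{1/2}\operatorname{vol}(K)$. For a cube projected along its diagonal, the factor is $(p/12)^{1/2}$.

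When linearity is imposed on only one predictor, the dimension disappears.

**Theorem 2.2 (Partially linear prediction).** There is a universal constant $C_0$ such that, for all $d$ and every log-concave $(W,T,Z)$ on $\mathbb R\times\mathbb R\times\mathbb R^d$,

$$\min_{b,\phi}E\{W-bT-\phi(Z)\}^2\le C_0\,E\operatorname{Var}(W|T,Z),$$

where $b$ is a real number and $\phi$ is any square-integrable function.

*Remark 2.3.* The content of Theorem 2.2 is that a single slope $b$ serves for all values of $Z$. Our proof gives a very large $C_0$, whereas Example 5.2 shows only that $C_0\ge2$.

## 3. REMOVING THE LINEAR COMPONENT FIRST

Return to model (B), and let $\|\cdot\|$ be the $L^2$ norm. Let $G^\circ$ be the residual of $G(Z)$ from its best affine approximation in $Z$. This is the part of the regression that is actually nonlinear. Let $R$ be the residual of $M(X)$ from its best affine approximation in $X$. The second stage of the regress-then-reduce method sees $R$ in place of $G^\circ$.

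When $B_0$ is given, the method can be repeated, as in backfitting. One sweep takes the conditional mean given $Z$ of the residual from the current linear part. It then regresses $Y$ minus this conditional mean linearly on $X$. We measure the error of a fitted linear part by its distance from $\gamma_0^\top X$ modulo affine functions of $Z$, which are not identified.

**Corollary 3.1 (Nonlinear confounding).** Suppose that $X$ is log-concave and $EG(Z)^2<\infty$. With $K=22d+1$:

(I) $\|R\|^2\ge\|G^\circ\|^2/K$.

(II) $\|E(R|Z)\|^2\ge\|R\|^2/K$.

(III) Each sweep of population backfitting multiplies the error by at most $1-1/K$.

For every $d$ there is a log-concave design and a link for which all three hold with equality when $K=d+1$.

*Remark 3.1.* By (II), the true indices explain a share of order at least $1/d$ of the residual regression, and no larger order can be guaranteed. By (III), $O\{d\log(1/\delta)\}$ sweeps reduce the error by the factor $\delta$, and that many may be needed. None of these bounds involves $p$ or the smoothness of $G$.

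## 4. INFORMATION BOUNDS

Suppose now that $\gamma_0\ne0$, that $p\ge d+2$, and that $\varepsilon$ is standard normal and independent of $X$. Put $T=\gamma_0^\top X/|\gamma_0|$, and complete $(Z,T)$ to orthonormal coordinates $(Z,T,W)$.

Models (A) and (B) share one parameter, the space spanned by $(B_0,\gamma_0)$. Nearby spaces are obtained by adding $\Theta^\top W$ to $(Z^\top,T)^\top$, where $\Theta$ is $(p-d-1)\times(d+1)$. The score in the direction $\Theta$ is $\varepsilon S$, with

$$S=a(Z)^\top W,\qquad a(Z)=\Theta\begin{pmatrix}\nabla G(Z)\\|\gamma_0|\end{pmatrix}.$$

The efficient information is the squared distance of the score from the nuisance tangent space (Bickel, Klaassen, Ritov, and Wellner 1993). In model (A) the nuisance parameter is $m$. In model (B) it consists of $G$, the length of $\gamma_0$, and the position of $B_0$ within the index space. Hence the two informations are

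$$I_A(\Theta)=\min_\phi E\{S-\phi(Z,T)\}^2,$$

$$I_B(\Theta)=\min_{\phi,b_0,b}E\big[S-\phi(Z)-\{b_0+b^\top\nabla G(Z)\}T\big]^2 .$$

Clearly $I_B\ge I_A$. Their ratio is the first-order gain from specifying the linear component. Conditions (C1)–(C3) below are stated in the Appendix.

**Theorem 4.1 (No gain).** Assume (C1), and fix a continuously differentiable link $G$ with bounded gradient. Then $I_B(\Theta)=I_A(\Theta)$ for all $B_0$, $\gamma_0$, and $\Theta$ if and only if $X$ is spherically symmetric, that is, the design is elliptical before standardization.

**Theorem 4.2 (Bounded gain).** Assume (C2), that the design is log-concave, and (C3), that affine functions of $\nabla G(Z)$ have fourth-moment ratio at most $\kappa$. There is a universal constant $C$ such that, for every $\Theta$ of rank $k$,

$$I_B(\Theta)\le C^k\kappa^{5/2}I_A(\Theta).$$

*Remark 4.1.* A matrix of rank 1 changes the loadings of one covariate direction on all the indices. For such perturbations the bound depends on neither $d$ nor $p$. Since $k\le d+1$, the full information matrices are comparable uniformly in $p$. For $d=1$ they differ by a factor of at most $C^2\kappa^{5/2}$.

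*Remark 4.2.* These theorems compare information bounds. Lowering the dimension of the link may still improve higher-order terms, or the conditions under which a bound can be attained. That is the subject of Remark 5.2 of Xia (2008), and our results do not contradict it.

## 5. EXAMPLES

*Example 5.1 (Exponential covariates).* Let $p=d+1$, and let $X_1+1,\dots,X_p+1$ be independent standard exponential variables. Put $T=p^{-1/2}\sum_iX_i$, and let $Z$ be a full set of orthonormal contrasts. Then $T$ is uncorrelated with $Z$, so $\sigma_L^2=1$.

By lack of memory, $\min_iX_i$ is independent of $Z$ and has variance $p^{-2}$. Also $T-p^{1/2}\min_iX_i$ is a function of $Z$. Hence $T-E(T|Z)$ is independent of $Z$ and $\sigma_N^2=1/p$. This is the equality case of Theorem 2.1(II).

Now take $G(Z)=E(T|Z)$ and put $\varrho=d/(d+1)$. Then $G^\circ=G$, $\|G\|^2=\varrho$, and $R=G-\varrho T$. It follows that

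$$\|R\|^2=(1-\varrho)\|G\|^2,\qquad \|E(R|Z)\|^2=(1-\varrho)\|R\|^2 .$$

A sweep of backfitting sends the error $T$ to $\varrho T$. This gives the equality cases of Corollary 3.1. Although $G$ is uncorrelated with $Z$, least squares reports a fraction $d/(d+1)$ of its variance as linear.

*Example 5.2 (Three values of the gain).* Let $p=d+2$, and let $Z$ be standard normal and independent of $(W,T)$. Then $S$ is orthogonal to the nuisance space of model (B), so

$$I_B=Ea(Z)^2,\qquad I_A=Ea(Z)^2\cdot E\operatorname{Var}(W|T).$$

For normal $(W,T)$ the gain is 1. If $(W,T)$ is the pair $(T,Z)$ of Example 5.1 with $d=1$, the gain is 2.

Finally, let $T$ and $\eta$ be independent standard normal variables and put $W=\{(1-\delta)/2\}^{1/2}(T^2-1)+\delta^{1/2}\eta$. The gain is then $1/\delta$, so log-concavity cannot simply be dropped from Theorem 4.2.

Example 6.1 of Xia (2008) has normal covariates. By Theorem 4.1, the advantage of model (B) reported there for estimating the index space does not come from a difference in the information bounds.

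## 6. CONCLUSION

Under log-concave designs, the two alternatives to fitting model (B) are not equally harmful. Removing the linear component first can hide all but a fraction of order $1/d$ of the nonlinear signal, and never more. Treating the linear component as nonlinear costs no information under an elliptical design. Otherwise it costs a factor bounded in terms of the rank of the perturbation and a moment ratio of the link.

Some constants remain undetermined. We expect $d+1$ to be the best constant in Theorem 2.1(I), but have proved this only for independent residuals. We do not know the best $C_0$ in Theorem 2.2 or the right dependence on $k$ in Theorem 4.2.

## APPENDIX: ASSUMPTIONS AND PROOFS

The following conditions are used in Section 4.

(C1) (Design) $E|X|^4<\infty$, and the density of $X$ is positive and continuous on an open convex set and vanishes elsewhere.

(C2) (Log-concavity) The density of $X$ is log-concave.

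(C3) (Link) $G$ is continuously differentiable and $E|\nabla G(Z)|^4<\infty$. Every variable $\xi=b_0+b^\top\nabla G(Z)$ satisfies $E\xi^4\le\kappa(E\xi^2)^2$.

We use repeatedly that integrating out some arguments of a log-concave function preserves log-concavity (Prékopa 1973).

### Three Lemmas on Moment Coordinates

In Lemmas A.1–A.3, $e^{-V}$ is a probability density on $\mathbb R^d$ with mean 0, and $E$ denotes integration against it. We assume that $V$ is smooth and $\alpha_1I\le V''\le\alpha_2I$ with $\alpha_1>0$.

**Lemma A.1.** There is a smooth $\varphi$ with $\alpha_2^{-1}I\le\varphi''\le\alpha_1^{-1}I$ such that $\nabla\varphi$ maps the density proportional to $e^{-\varphi}$ to $e^{-V}$.

*Proof.* Existence of a convex $\varphi$ is due to Cordero-Erausquin and Klartag (2015). We give a short argument that also yields the bounds. It uses Caffarelli's (2000) contraction theorem in the following form (see also Chewi and Pooladian 2023). If the Hessian of the source potential is at most $c_1I$ and that of the target potential is at least $c_2I$, then the Brenier map is $(c_1/c_2)^{1/2}$-Lipschitz.

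Let $\mathcal K$ be the set of $C^{1,1}$ functions $\phi$ with $\phi(0)=0$, $\nabla\phi(0)=0$, and $\alpha_2^{-1}I\le\phi''\le\alpha_1^{-1}I$. This set is convex and compact under locally uniform convergence. For $\phi\in\mathcal K$, let $\nabla\tilde\phi$ be the Brenier map from the density proportional to $e^{-\phi}$ to $e^{-V}$. The contraction theorem, applied to this map and its inverse, shows that $\tilde\phi$ obeys the same Hessian bounds.

Let $y_0$ be the minimizer of $\tilde\phi$. Then $\phi\mapsto\tilde\phi(\cdot+y_0)-\tilde\phi(y_0)$ maps $\mathcal K$ into itself. It is continuous, by compactness and the uniqueness of Brenier maps, so it has a fixed point $\varphi$ by the Schauder–Tychonoff theorem. Because the target has mean 0,

$$\int\nabla\varphi(y-y_0)e^{-\varphi(y)}dy=0=\int\nabla\varphi(y)e^{-\varphi(y)}dy .$$

Strict monotonicity of $\nabla\varphi$ forces $y_0=0$. Therefore

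$$\log\det\varphi''=V(\nabla\varphi)-\varphi+\text{constant}.\tag{A.1}$$

The right side is locally Lipschitz and $\varphi$ is strictly convex. Interior regularity (Caffarelli 1990) and Schauder estimates show that $\varphi$ is smooth. ∎

Write $x=\nabla\varphi(y)$, and regard $\tau=\varphi''(y)$ as a function of $x$, with inverse $(\tau^{ij})$. Repeated indices are summed. Put

$$D_i=\partial/\partial x_i,\qquad \partial_i=\partial/\partial y_i=\tau_{ij}D_j,\qquad V_i=D_iV,\qquad \varphi_{ijk}=\partial_k\tau_{ij}.$$

The array $\varphi_{ijk}$ is symmetric. For smooth compactly supported $\phi$, integration by parts in $y$ and in $x$ gives

$$E\,\partial_i\phi=E\,x_i\phi,\qquad E\,D_i\phi=E\,V_i\phi.\tag{A.2}$$

Let $\Gamma(\chi,\phi)=\tau_{ij}D_i\chi D_j\phi$ and $\Gamma(\phi)=\Gamma(\phi,\phi)$. By (A.2), the operator $\mathcal L$ with $E\chi\mathcal L\phi=E\Gamma(\chi,\phi)$ for compactly supported $\chi$ has the two forms

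$$\mathcal L\phi=x_iD_i\phi-\tau_{ij}D_iD_j\phi=V_i\partial_i\phi-\tau^{ij}\partial_i\partial_j\phi .$$

**Lemma A.2.** Let $u\in C_c^\infty$, let $h=(D_iD_ju)$, and put $\psi=\mathcal L(\mathcal L-1)u$. For every smooth $F$,

$$E\,F\psi=E\operatorname{tr}(F''\tau h\tau),\tag{A.3}$$

and

$$E\operatorname{tr}(V''\tau h\tau h\tau)\le E\psi^2.\tag{A.4}$$

*Proof.* Put $g=(\mathcal L-1)u$ and $w_i=\partial_ig$. The first form of $\mathcal L$ gives

$$D_ag=x_bh_{ab}-\partial_bh_{ab}-(D_a\tau_{bc})h_{bc}.$$

Multiplying by $\tau_{ia}$, we obtain

$$w_i=(x_b-\partial_b)(\tau h)_{ib}.\tag{A.5}$$

Thus $EF\psi=Ew_iD_iF=E(\tau h)_{ib}\,\partial_bD_iF$, which is (A.3).

At each point put $\hat h=\tau^{1/2}h\tau^{1/2}$. Let $U$ be the array $(D_iD_jD_ku)$ with each index multiplied by $\tau^{1/2}$. Let $\Phi$ be $(\varphi_{ijk})$ with each index multiplied by $\tau^{-1/2}$. Write both in an orthonormal eigenbasis of $\hat h$, with eigenvalues $\lambda_i$, and set

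$$J=\sum_{i,j,k}\lambda_i\Phi_{ijk}U_{ijk},\qquad N=\sum_{i,j,k}(\lambda_i^2+\lambda_i\lambda_j)\Phi_{ijk}^2 .$$

Norms of arrays are Euclidean. We express both sides of (A.4) through these quantities.

Since $\psi=V_iw_i-D_iw_i$, two applications of (A.2) give

$$E\psi^2=E\,w_iD_i\psi=E\,w^\top V''w+E\,D_jw_i\,D_iw_j .$$

The matrix $H=(\partial_i\partial_jg)$ is symmetric, and $(D_jw_i)=H\tau^{-1}$. Hence

$$D_jw_i\,D_iw_j=|\tau^{-1/2}H\tau^{-1/2}|^2\ge2\operatorname{tr}(Hh)-|\hat h|^2 .$$

Differentiate (A.5), using $\partial_j(x_b-\partial_b)=\tau_{jb}+(x_b-\partial_b)\partial_j$, and integrate by parts:

$$E\operatorname{tr}(Hh)=E\{\tau_{jb}(\tau h)_{ib}h_{ij}+\partial_j(\tau h)_{ib}\,\partial_bh_{ij}\}=E\{|\hat h|^2+J+|U|^2\}.$$

As $V''\ge0$, it follows that

$$E\psi^2\ge E\{|\hat h|^2+2J+2|U|^2\}.\tag{A.6}$$

Next apply $\partial_i\partial_j$ to (A.1) and use the second form of $\mathcal L$. This gives

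$$\mathcal L\tau_{ij}=\tau_{ij}-(\tau V''\tau)_{ij}-\tau^{ac}\tau^{be}\varphi_{abi}\varphi_{cej}.$$

Multiply by $P_{ij}$, where $P=h\tau h$, and integrate. The left side becomes

$$E\,\varphi_{ijk}D_kP_{ij}=E\Big\{2J+\sum\lambda_i\lambda_j\Phi_{ijk}^2\Big\}.$$

On the right side, the first term contributes $E|\hat h|^2$ and the last contributes $-E\sum\lambda_i^2\Phi_{ijk}^2$. Therefore

$$E\operatorname{tr}(V''\tau h\tau h\tau)=E\{|\hat h|^2-2J-N\}.\tag{A.7}$$

The right side of (A.6) exceeds that of (A.7) by

$$E\{2|U|^2+4J+N\}=2E\sum_{i,j,k}\Big\{U_{ijk}+\tfrac12(\lambda_i+\lambda_j)\Phi_{ijk}\Big\}^2\ge0,$$

where we used the symmetry of $U$ and $\Phi$. This proves (A.4). ∎

**Lemma A.3.** If $E\phi^2<\infty$ and $E\phi\,\mathcal L(\mathcal L-1)u=0$ for all $u\in C_c^\infty$, then $\phi$ is affine.

*Proof.* By elliptic regularity, $\phi$ is smooth and $\mathcal L(\mathcal L-1)\phi=0$. Put $\phi_1=\mathcal L\phi$ and $\phi_0=\phi-\phi_1$. Then $\mathcal L\phi_j=j\phi_j$ for $j=0,1$. For $\zeta\in C_c^\infty$, integration by parts gives $E\Gamma(\zeta\phi_j)=jE\zeta^2\phi_j^2+E\phi_j^2\Gamma(\zeta)$, and so

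$$E\zeta^2\Gamma(\phi_j)\le2jE\zeta^2\phi_j^2+4E\phi_j^2\Gamma(\zeta).\tag{A.8}$$

Let $\chi(x)=\chi_0(x/r)$ for $r\ge1$, where $\chi_0\in C_c^\infty$ takes values in $[0,1]$ and equals 1 on the unit ball. Since $\tau$ is bounded, $\Gamma(\chi)\le c/r^2$ and $|\mathcal L\chi|\le c$, where $c$ denotes constants not depending on $r$. By (A.8) with $\zeta=\chi^3$, we have $E\chi^6\Gamma(\phi_1)\le cE\chi^4\phi_1^2$. Also $|\mathcal L\chi^4|\le c\chi^2$. Hence

$$\|\chi^2\phi_1\|^2=E\,\phi\,\mathcal L(\chi^4\phi_1)\le c\|\phi\|\,\|\chi^2\phi_1\| .$$

Letting $r\to\infty$ shows that $\phi_1$, and hence $\phi_0$, is square integrable. Now (A.8) with $\zeta=\chi$ shows that $\phi_0$ is constant and $E\Gamma(\phi_1)<\infty$.

For $u=\chi\phi_1$, dominated convergence gives $u\to\phi_1$ and $\mathcal Lu\to\phi_1$ in $L^2$. By (A.3) with $F=u$,

$$E\operatorname{tr}(\tau h\tau h)=\|\mathcal Lu\|^2-Eu\mathcal Lu\to0 .$$

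Thus $\phi_1''=0$. ∎

### Proof of Proposition 2.1

First let $V$ be as in Lemmas A.1–A.3, and let $F$ be smooth with $-V''\le F''\le V''$. Write $F''=(V'')^{1/2}Q(V'')^{1/2}$, where $Q$ has operator norm at most 1. By (A.3), the Cauchy–Schwarz inequality, and (A.4),

$$|EF\psi|^2\le E\operatorname{tr}(V''\tau h\tau h\tau)\cdot E\operatorname{tr}(\tau V'')\le\|\psi\|^2E\operatorname{tr}(\tau V'').$$

The cutoffs of Lemma A.3 show that $E\mathcal LV=0$, so $E\operatorname{tr}(\tau V'')=Ex_iV_i=d$. By (A.3) and Lemma A.3, the functions $\psi$ are dense in the orthogonal complement of the affine functions. The inequality follows in this case. The condition of mean 0 is met by a translation.

The inequality is preserved when the normalized pairs $(V,F)$ converge pointwise on $D$. Indeed, the convergence is then locally uniform by convexity. The best affine approximations are therefore bounded, and Fatou's lemma applies along a subsequence.

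By exhausting $D$, we may thus assume that $D$ and $V_\pm=V\pm F$ are bounded. Replace $V_\pm(x)$ by $\inf_{y\in D}\{V_\pm(y)+n|x-y|^2\}$, convolve with an even smooth density supported in a ball of radius $n^{-2}$, and add $|x|^2/n$. The resulting functions are smooth, with Hessians bounded above and away from 0. As $n\to\infty$, they converge to $V_\pm$ on $D$ and to $+\infty$ outside its closure. They are bounded below by $\operatorname{dist}(x,D)^2$ minus a constant, so the normalizing constants converge. This reduces the general case to the smooth one. ∎

### A Lemma on Conditional Scales

Let $(T,Z)$ be log-concave. Put $\mu(z)=E(T|Z=z)$ and $v(z)=\operatorname{Var}(T|Z=z)$, and let $T'$ be a conditionally independent copy of $T$ given $Z$.

**Lemma A.4.** There is a number $\beta$, with $\sigma_N^2/2\le\beta^2\le2\sigma_N^2$, such that

$$E\exp\{(T-T')/(\sqrt2\beta)\}\le3,\qquad E\sup_tf(t|Z)\le1/\beta .$$

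Moreover, $Ev(Z)^2\le48\sigma_N^4$ and $Ev(Z)^{-1/2}\le\sqrt{24}/\sigma_N$.

*Proof.* For $r\ge0$, put

$$\rho_z(r)=\int\min\{f(t|z),f(t+r|z)\}\,dt,\qquad\rho(r)=E\rho_Z(r),\qquad\beta^2=\int_0^\infty r\rho(r)\,dr .$$

The minimum of the joint density and its shift is log-concave in $(t,z,r)$. Hence $\rho$ is log-concave, with $\rho(0)=1$. The level sets of $f(\cdot|z)$ are nested intervals, so $1-\rho_z(r)$ is the largest conditional probability of an interval of length $r$. Consequently,

$$\rho(r)\le P\{2|T-\mu(Z)|>r\},\qquad P(|T-T'|>r)\le2\rho(r).$$

The first inequality gives $\beta^2\le2\sigma_N^2$.

By log-concavity, $\rho(r)-e^{-r/\beta}$ changes sign at most once, from positive to negative. Its integral against $r\,dr$ is 0. So whenever $\phi(0)=0$ and $\phi'(r)/r$ is nonnegative and nondecreasing,

$$E\phi(|T-T'|)\le2\int_0^\infty\phi'(r)\rho(r)\,dr\le2\int_0^\infty\phi'(r)e^{-r/\beta}\,dr .$$

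The choice $\phi=r^2$ gives $\sigma_N^2\le2\beta^2$. The choice $\phi=r^4$ gives $Ev^2\le12\beta^4\le48\sigma_N^4$. The choice $\phi=\cosh\{r/(\sqrt2\beta)\}-1$ gives the exponential bound, since $T-T'$ is symmetric.

By monotone convergence, $\lambda=-\rho'(0+)$ equals $E\sup_tf(t|Z)$. Log-concavity gives $\rho(r)\le e^{-\lambda r}$, so $\beta\le1/\lambda$. Finally, a density bounded by $c$ has variance at least $1/(12c^2)$. Thus $Ev^{-1/2}\le\sqrt{12}/\beta\le\sqrt{24}/\sigma_N$. ∎

### Proof of Theorem 2.1

Let $q$ be the density of $Z$, and let $D$ be the interior of its support. With $s=1/(\sqrt2\beta)$, define

$$\Lambda_\pm(z)=\log E\big[e^{\pm s\{T-\mu(z)\}}\,\big|\,Z=z\big]\ge0,\qquad\Lambda=(\Lambda_++\Lambda_-)/2 .$$

Lemma A.4 gives $Ee^{2\Lambda}\le3$. Hence $Ee^\Lambda\le\sqrt3$ and $E\Lambda^2\le1$.

The functions

$$q_\pm(z)=\int e^{\pm st}f(t|z)q(z)\,dt=q(z)e^{\pm s\mu(z)+\Lambda_\pm(z)}$$

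are log-concave and positive on $D$. They are finite almost everywhere, and so everywhere on $D$. Apply Proposition 2.1 to the density proportional to $(q_+q_-)^{1/2}=qe^\Lambda$, with $F=\frac12\log(q_+/q_-)$. Since $\Lambda\ge0$,

$$\min_\ell\int(F-\ell)^2q\le\min_\ell\int(F-\ell)^2qe^\Lambda\le d\,Ee^\Lambda\le\sqrt3\,d .$$

Also $|F-s\mu|\le\Lambda$. Therefore

$$\sigma_L^2-\sigma_N^2=\min_\ell\|\mu-\ell\|^2\le2\beta^2(3^{1/4}\sqrt d+1)^2\le11d\beta^2 .$$

Part (I) follows from $\beta^2\le2\sigma_N^2$. Part (III) follows from $\sigma_N^2\le2\beta^2$ and $E\sup_tf(t|Z)\le1/\beta$.

For (II), the residual $\eta=T-\mu(Z)$ is log-concave, so its hazard rate increases to a limit $\lambda\le\infty$. If $\lambda$ is finite, the quantile function of $\eta$ minus that of an exponential variable of rate $\lambda$ is nondecreasing. Hence $\sigma_N\ge1/\lambda$. The same argument applies to $-\eta$, so $Ee^{\pm s\eta}<\infty$ for $0<s<1/\sigma_N$.

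For such $s$, the functions $\Lambda_\pm$ are constants. Proposition 2.1 then applies to $q$ itself and gives $s^2\min_\ell\|\mu-\ell\|^2\le d$. Let $s\uparrow1/\sigma_N$. Example 5.1 gives equality. ∎

### Proof of Theorem 2.2

Let $\Sigma(Z)$ be the conditional covariance matrix of $(W,T)$, with eigenvalues $\lambda_1\ge\lambda_2$. Subtract a multiple of $T$ from $W$ and rescale both variables so that $E\Sigma(Z)=I_2$. The left side of the inequality is then 1.

For each unit vector $e\in\mathbb R^2$, Lemma A.4 applied to $e_1W+e_2T$ gives $E\{e^\top\Sigma(Z)e\}^{-1/2}\le5$. Average over $e$ on the unit circle and use Markov's inequality, together with $E\lambda_1\le2$. With probability at least $1/2$, we have $\lambda_1\le8$ and the circular average of $\{e^\top\Sigma(Z)e\}^{-1/2}$ is at most 20. On this event,

$$\frac2\pi\int_0^{\pi/2}(\lambda_2+8\theta^2)^{-1/2}d\theta\le20 .$$

The integral diverges as $\lambda_2\downarrow0$. Hence $\lambda_2\ge c_0$ on the event, for a universal $c_0>0$.

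Theorem 2.1(I) with $d=1$, applied conditionally on $Z$, gives

$$E\{\operatorname{Var}(W|T,Z)\,|\,Z\}\ge\tfrac1{23}\min_b\operatorname{Var}(W-bT|Z)\ge\lambda_2/23 .$$

The theorem follows with $C_0=46/c_0$. ∎

### Proof of Corollary 3.1

Let $\Pi=E(\cdot|Z)$, and let $P$ be the orthogonal projection onto the linear functions of $X$ that are uncorrelated with $Z$. Theorem 2.1(I) gives $\|\Pi T\|^2\le(1-1/K)\|T\|^2$ for every such function $T$. Thus $\|P\Pi\|^2=\|\Pi P\|^2\le1-1/K$ in operator norm.

We have $R=G^\circ-PG^\circ$ and $\Pi G^\circ=G^\circ$, which gives (I). Next,

$$\|R\|^2=E(RG^\circ)\le\|\Pi R\|\,\|G^\circ\|,$$

so (II) follows from (I). A sweep sends the error $T$ to $P\Pi T$, which proves (III). The equality cases are in Example 5.1. ∎

### Proof of Theorem 4.1

If $X$ is spherically symmetric, then $E(W|Z,T)=0$ and both informations equal $ES^2$.

Conversely, fix a $(d+1)$-dimensional subspace $\mathcal U$ and a vector $e$ orthogonal to it. Let $\mu$ be the regression function of $e^\top X$ on the projection of $X$ onto $\mathcal U$. For a unit vector $\gamma_0\in\mathcal U$, let $B_0$ span its orthogonal complement in $\mathcal U$, and choose $\Theta$ so that $S=e^\top X$.

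The nuisance space of model (B) is closed, being the sum of a closed space and a finite-dimensional one. So $I_A=I_B$ implies

$$\mu=\phi(Z)+\{b_0+b^\top\nabla G(Z)\}T\quad\text{almost surely}.$$

By (C1), $\mu$ is locally integrable on the interior of the projected support, which is convex. There its second distributional derivative in the direction $\gamma_0$ vanishes. Since $\gamma_0\in\mathcal U$ is arbitrary, $\mu$ is affine. It is then 0, because $e^\top X$ has mean 0 and is uncorrelated with the projection.

As $p\ge d+2$, every $u\perp e$ lies in some such $\mathcal U$. Hence $E(e^\top X|u^\top X)=0$. The gradient of the characteristic function at $u$ is therefore parallel to $u$, and the characteristic function is radial, as in Eaton (1986). ∎

### Proof of Theorem 4.2

Keep only the $k$ coordinates of $W$ in the column space of $\Theta$. Put

$$\tilde W=W-bT,\qquad b=E\operatorname{Cov}(W,T|Z)/E\operatorname{Var}(T|Z).$$

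The function $a(Z)^\top b\,T$ lies in both nuisance spaces, so we may replace $S$ by $a(Z)^\top\tilde W$. After a linear change of $\tilde W$ and the dual change of $a$, we have

$$E\operatorname{Cov}(\tilde W|Z)=I_k,\qquad E\operatorname{Cov}(\tilde W,T|Z)=0.\tag{A.9}$$

The coordinates of $a$ remain affine in $\nabla G(Z)$. By (C3) and Minkowski's inequality, $E|a|^4\le\kappa(E|a|^2)^2$. Lemma A.4, applied to each coordinate of $\tilde W$, now gives

$$I_B\le E\{|a|^2\operatorname{tr}\operatorname{Cov}(\tilde W|Z)\}\le7k\,\kappa^{1/2}E|a|^2.\tag{A.10}$$

To bound $I_A$ from below, let $v_j$ be the conditional variance of $\tilde W_j$ given $Z$, $T$, and the other coordinates $\tilde W_{-j}$. Apply Theorem 2.2 successively to the $k$ conditioning variables other than $Z$. Together with (A.9), this gives

$$C_0^kEv_j\ge\min_{c,c'}E\operatorname{Var}(\tilde W_j-c^\top\tilde W_{-j}-c'T\,|\,Z)=1 .$$

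By Lemma A.4, $Ev_j^{-1/2}\le(24C_0^k)^{1/2}$.

Let $\Sigma=\operatorname{Cov}(\tilde W|Z,T)$, with smallest eigenvalue $\lambda$. The reciprocal of $(\Sigma^{-1})_{jj}$ is a conditional linear prediction error, so it is at least $E(v_j|Z,T)$. By Jensen's inequality,

$$E\lambda^{-1/2}\le\sum_jE\{(\Sigma^{-1})_{jj}\}^{1/2}\le k(24C_0^k)^{1/2}.$$

Since $I_A=E\,a^\top\Sigma a\ge E\lambda|a|^2$, Hölder's inequality gives

$$(E|a|^{2/3})^3\le I_A\,(E\lambda^{-1/2})^2\le24k^2C_0^k\,I_A .$$

The interpolation inequality $\|a\|_2^5\le\|a\|_{2/3}\|a\|_4^4$ shows that the left side is at least $\kappa^{-2}E|a|^2$. Combining this with (A.10), we obtain

$$I_B\le168k^3C_0^k\kappa^{5/2}I_A\le C^k\kappa^{5/2}I_A$$

for a universal $C$. ∎
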